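# On Complexity of Breaking Even in the Bilevel Location and Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximizing the total profit in the bilevel location and pricing problems is Poly-APX-complete under uniform, mill, and discriminatory pricing alike. We ask whether given facilities can be priced so that each covers its own opening cost. This question separates the three strategies. If an indifferent customer goes to the nearest facility, it is polynomially solvable for uniform pricing, polynomial-time equivalent to mean-payoff games for mill pricing, and strongly NP-complete for discriminatory pricing. If the manufacturer may distribute the indifferent customers, the mill pricing case is solvable in strongly polynomial time. This yields a $(1-\varepsilon)$-approximation of the total profit for location and mill pricing with $n$ sites in time $(14/\varepsilon)^n$ times a polynomial, and improves the known polynomial-time ratio $n$ by a logarithmic factor. Under the Exponential Time Hypothesis, the exponent $n$ cannot be replaced by $o(n)$, even with zero opening costs.

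Keywords: *bilevel problem, location, mill pricing, break-even, mean-payoff games, approximation scheme*

## INTRODUCTION

Models of joint location and pricing [10, 14] judge a network of facilities by its total profit. In a franchise, or wherever cross-subsidies are forbidden, every facility must also pay for itself. These requirements interact: a facility that cuts its price to gain customers takes them from its neighbors, which may then have to cut their prices too. It is therefore natural to ask how hard it is to decide whether all facilities can break even at once. To our knowledge, this question has not been studied.

Panin and Plyasunov [14] proved that maximizing the total profit is Poly-APX-complete under uniform, mill, and discriminatory pricing, and gave an $n$-approximation, where $n$ is the number of sites. We show that for breaking even the three strategies differ. Mill pricing turns out to be equivalent to mean-payoff games. The equivalence depends on a detail of the model in [14] that has no effect on the total profit, namely, that an indifferent customer chooses the nearest facility. If the manufacturer resolves the ties instead, transportation problems suffice.

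Our algorithms combine an iteration over sales quotas with two known tools: the maximal equilibrium prices of assignment markets [6, 15], applied to pricing in [8], and systems of inequalities closed under maximum [3, 4]. Individual revenues of sellers were considered in [2], but as upper limits in Fisher markets with divisible goods.

Breaking even also helps with the original objective. Without opening costs, mill pricing is the unit-demand envy-free pricing problem, which has a logarithmic approximation [8] and an approximation scheme for fixed $n$ [11]. These methods give up a fraction of the revenue, and so guarantee nothing once opening costs are subtracted. We round the profits of the facilities instead of their prices. The resulting scheme allows opening costs, and its exponential factor does not depend on the number of customers.

Section 1 states the problems. Section 2 treats breaking even, and Section 3 treats the total profit.

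## 1. STATEMENTS OF THE PROBLEMS

We use the notation of [14]:

$I=\{1,\dots,n\}$ is the set of sites, and $f_i\ge0$ is the cost of opening facility $i$;

$J=\{1,\dots,m\}$ is the set of customers, and $b_j\ge 0$ is the budget of customer $j$;

$c_{ij}\ge0$ is the transportation expense of customer $j$ at facility $i$.

The data are rational, and after scaling we take them to be integers. Let $L$ be the input length. Call $a_{ij}=b_j-c_{ij}$ the *value* of facility $i$ to customer $j$.

The manufacturer opens a set $Y\subseteq I$ and sets prices $p_{ij}\ge0$. These are arbitrary under discriminatory pricing, while $p_{ij}=p_i$ under mill pricing and $p_{ij}=p$ under uniform pricing. A *response* is an optimal solution $x$ of the lower-level problem

$$\sum_{i\in Y}\sum_{j\in J}(a_{ij}-p_{ij})x_{ij}\to\max_x,\qquad \sum_{i\in Y}x_{ij}\le1\quad(j\in J),\qquad x_{ij}\in\{0,1\}.$$

We call $a_{ij}-p_{ij}$ the *surplus* of $j$ at $i$. The *sales* of facility $i$ are $\sum_jx_{ij}$, and its *profit* is $\pi_i=\sum_jp_{ij}x_{ij}-f_i$. The problems LDP, LMP, and LUP ask to maximize $\sum_{i\in Y}\pi_i$ under discriminatory, mill, and uniform pricing respectively.

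There are two ways to select a response.

*Nearest rule.* A customer buys whenever his largest surplus is nonnegative. Among the facilities giving this surplus he takes the one with the least $c_{ij}$. This is the rule of [14]; we resolve any remaining tie by the least index.

*Free rule.* The manufacturer selects any response.

Among tied facilities the nearest is the most expensive, so both rules give the same total profit.

**Break-even problem.** Given an instance with $Y=I$ and all $f_i>0$, decide whether there are prices for which $\pi_i\ge0$ for every $i\in I$.

Positive profit targets are covered by adding them to the $f_i$. Here the two rules differ. Take two facilities and two identical customers, with all $a_{ij}=f_i=1$. Under mill pricing both facilities can break even with the free rule, but not with the nearest rule.

In a *mean-payoff game*, two players move a token along the arcs of a digraph with integer weights written in binary. One must decide whether the first player can secure a nonnegative long-run average weight. An *atom* is an inequality

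$$z_u\le\max\{z_v,z_w\}+\gamma,$$

where $\gamma$ is an integer written in binary. The *max-atom problem* asks whether a finite system of atoms has a real solution. Rounding down turns a real solution into an integer one. Rational constants can be cleared by scaling.

The max-atom problem is polynomial-time equivalent to mean-payoff games [12] (see also [4]). It lies in NP $\cap$ co-NP and is solvable in pseudopolynomial time [3, 16]. A recent preprint [13] gives a quasipolynomial algorithm for mean-payoff games, and a later one [17] announces strongly polynomial bounds. We have not verified these two preprints, and none of our proofs uses them.

## 2. COMPUTATIONAL COMPLEXITY OF BREAKING EVEN

**Theorem 1.** *Under the nearest rule, the break-even problem is*

(i) *polynomially solvable for uniform pricing;*

(ii) *equivalent to mean-payoff games under polynomial-time Turing reductions for mill pricing;*

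(iii) *NP-complete in the strong sense for discriminatory pricing.*

**Proof.** Under uniform pricing, customer $j$ buys at his nearest facility if and only if $p\le\max_ia_{ij}$. Raising $p$ to the least of these thresholds among the buyers loses no sales. Hence it suffices to test $m$ prices, which gives (i).

Under discriminatory pricing, the manufacturer can sell to $j$ at any facility $i$ with $a_{ij}\ge0$ for the price $a_{ij}$, by making his other prices prohibitive. So the answer is positive if and only if there are disjoint sets $S_i\subseteq\{j:a_{ij}\ge0\}$ with $\sum_{j\in S_i}a_{ij}\ge f_i$. This is the decision form of the Santa Claus problem [1], and it belongs to NP. With $c_{ij}=0$ and $f_i=\frac1n\sum_jb_j$ it contains the strongly NP-complete 3-Partition problem [7]. This gives (iii).

Claim (ii) follows from Lemmas 2 and 3 below. We first dispose of the strict inequalities that the nearest rule creates. Put $\eta=1/(mn+1)$.

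**Lemma 1.** *If some mill prices break even under the nearest rule, then so do some prices in $\eta\mathbb Z$.*

**Proof.** Let $p$ break even, and put $\varphi_i=\lceil p_i\rceil-p_i\in[0,1)$. Let $\rho_i\le n$ be the number of distinct positive values among $\varphi_1,\dots,\varphi_n$ that do not exceed $\varphi_i$. Put $p'_i=\lceil p_i\rceil-\eta\rho_i$.

The map $\varphi_i\mapsto\eta\rho_i$ is strictly increasing, fixes $0$, and takes values in $[0,1)$. Hence every price, and every difference of two prices, compares with every integer as it did before. The response is therefore unchanged.

If $p_i$ is an integer, then $p_i'=p_i$. Otherwise, let $\sigma\in\{1,\dots,m\}$ be the sales of $i$. The integer $\sigma\lceil p_i\rceil$ exceeds $\sigma p_i\ge f_i$. Thus $\sigma p_i'\ge f_i+1-mn\eta>f_i$. □

**Lemma 2.** *The break-even problem for mill pricing under the nearest rule reduces to at most $nm$ max-atom systems of polynomial size.*

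**Proof.** For $k\neq i$, put $e_{ikj}=0$ if $(c_{ij},i)$ lexicographically precedes $(c_{kj},k)$, and $e_{ikj}=\eta$ otherwise. For $p\in\mathbb R^n$ define

$$\theta_{ij}(p)=\min\Big\{a_{ij},\ \min_{k\ne i}\,(p_k+a_{ij}-a_{kj}-e_{ikj})\Big\},\qquad D_i(p)=|\{j:p_i\le\theta_{ij}(p)\}|.$$

If $p_i\le\theta_{ij}(p)$, then $j$ buys at $i$. The converse holds when all prices lie in $\eta\mathbb Z$. Thus $D_i(p)$ never exceeds the sales of $i$, and equals them on this grid.

For a vector $s$ of positive integer *quotas*, put

$$X(s)=\{p\in\mathbb R^n: D_i(p)\ge s_i\text{ for all }i\}.$$

This set is closed under the coordinatewise maximum. Indeed, let $p,q\in X(s)$ and $r=\max\{p,q\}$, and suppose that $r_i=p_i$. The functions $\theta_{ij}$ are nondecreasing, so $D_i(r)\ge D_i(p)\ge s_i$.

Start with $s=(1,\dots,1)$ and repeat the following steps.

1. If $\sum_is_i>m$, answer "no."
2. For each $i$, test whether $X(s)$ contains a vector whose $i$th coordinate is at least $f_i/s_i$.
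3. If all tests succeed, answer "yes." Otherwise, choose an $i$ whose test failed and increase $s_i$ by one.

At most $nm$ tests are made. If all tests of one round succeed, the maximum of their $n$ witnesses lies in $X(s)$ and breaks even.

Conversely, let $q$ be a grid vector that breaks even. We show that $D_i(q)\ge s_i$ for all $i$ throughout the algorithm. This holds initially because $f_i>0$. If it holds in some round and the test for $i$ fails, then $q\in X(s)$, and hence $s_iq_i<f_i\le D_i(q)q_i$. So $D_i(q)\ge s_i+1$, as required. Since $\sum_iD_i(q)\le m$, the algorithm cannot answer "no." By Lemma 1, it is correct.

It remains to express a test by atoms. Let $\Theta_i(j,l)$ be the $l$th largest of $\theta_{i1}(p),\dots,\theta_{ij}(p)$. Then $D_i(p)\ge s_i$ means that $p_i\le\Theta_i(m,s_i)$. Moreover,

$$\Theta_i(j,l)=\max\big\{\Theta_i(j-1,l),\ \min\{\Theta_i(j-1,l-1),\theta_{ij}(p)\}\big\},$$

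where $\Theta_i(j,0)=+\infty$ and $\Theta_i(j,l)=-\infty$ for $l>j$. After the infinite terms are simplified away, $\Theta_i(m,s_i)$ is computed from $p$ and constants by a circuit of polynomial size. Its operations are maximum, minimum, and addition of a constant.

Introduce a variable for each gate, and require it to be at most the result of the gate's operation on its input variables. This takes one or two atoms. Write each constant input $\gamma$ as $z_0+\gamma$, where $z_0$ is a new variable. Add the inequalities $p_k\le\Theta_k(m,s_k)$ for all $k$, and $z_0\le p_i-f_i/s_i$.

Any solution can be translated so that $z_0=0$. By induction, each gate variable is then at most the true value of its gate, so $p$ is a witness for the test. Conversely, a witness together with the true gate values solves the system. □

**Lemma 3.** *The max-atom problem reduces in polynomial time to the break-even problem for mill pricing under the nearest rule. In the resulting instances every customer has positive value for only two facilities, and no three customers are identical.*

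**Proof.** Consider variables $z_1,\dots,z_N$ and atoms

$$z_{u(t)}\le\max\{z_{v(t,1)},z_{v(t,2)}\}+\gamma_t,\qquad t=1,\dots,M.$$

Let $d_u$ be the number of atoms with $u(t)=u$. By adding trivial atoms we may assume that all $d_u\ge1$. Put $\kappa=\max\{1,\max_t|\gamma_t|\}$.

A solvable system has an integer solution in $[0,N\kappa]^N$. To see this, sort the values of an integer solution, shorten to $\kappa$ every longer gap between consecutive values, and translate. This preserves every true inequality $z_u\le z_v+\gamma$ with $|\gamma|\le\kappa$.

Put

$$Q=3N+1,\quad \Delta=QN\kappa,\quad B=2M(3\Delta+1),\quad A=B+2\Delta,\quad H=B+3\Delta+1.$$

Create a facility $u$ for each variable. For each atom create a facility $t$ and two *relay* facilities $(t,1)$ and $(t,2)$.

A *link from $i$ to $k$ with offset $\omega$* is a customer with value $A+\omega+1$ for $i$, value $A$ for $k$, and value $0$ for all other facilities. For each atom $t$ create

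- one link from $u(t)$ to $t$ with offset $Q\gamma_t$;
- for $e=1,2$, one link from $t$ to $(t,e)$ with offset $0$;
- for $e=1,2$, two identical links, called *twins*, from $(t,e)$ to $v(t,e)$ with offset $0$.

All positive values lie in $[B+\Delta+1,H]$. We realize them by $b_j=H$ and $c_{ij}=H-a_{ij}$. Finally, put

$$s_u=d_u,\qquad s_t=1,\qquad s_{(t,e)}=2,\qquad f_i=s_iB.$$

Suppose that $z\in[0,N\kappa]^N$ solves the system. Set

$$p_u=B+Qz_u,\qquad p_{(t,e)}=p_{v(t,e)},\qquad p_t=\max\{p_{(t,1)},p_{(t,2)}\}.$$

All prices lie in $[B,B+\Delta]$, so each link can afford exactly its two ends. A link from $i$ to $k$ strictly prefers $i$ whenever $p_i\le p_k+\omega$. This inequality holds for every link from a variable facility, for all twins, and for the link from $t$ to a relay of maximal price. Each facility $i$ thus sells at least $s_i$ units at a price of at least $B$, and breaks even.

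Conversely, suppose that $p$ breaks even. All prices are positive, so a link can buy only at one of its two ends, and it pays at most $H$. Since $s_i\le2M$,

$$(s_i-1)H=s_iB-B+(s_i-1)(3\Delta+1)<f_i.$$

Hence facility $i$ sells at least $s_i$ units. We apply this to the three kinds of facilities in turn.

A relay has three potential customers, two of which are its twins, and it needs two sales. So at least one twin buys there. Under the nearest rule the twins act alike, so both do.

The potential customers of a variable facility $u$ are the $d_u$ links from $u$ and some twins. The twins buy at their relays, so all links from $u$ buy at $u$.

Facility $t$ therefore does not get the link from $u(t)$. It must get the link from $t$ to some relay $(t,e(t))$.

If a link from $i$ to $k$ buys at $i$, then $p_i\le p_k+\omega+1$. Adding three such inequalities gives

$$p_{u(t)}\le p_{v(t,e(t))}+Q\gamma_t+3,\qquad t=1,\dots,M.$$

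Consider the digraph on the variables with arcs $u(t)\to v(t,e(t))$ of weight $\gamma_t$. Summing along a simple cycle gives $Q\sum\gamma_t\ge-3N>-Q$. The weights are integers, so $\sum\gamma_t\ge0$. As there is no negative cycle, the difference system $z_{u(t)}\le z_{v(t,e(t))}+\gamma_t$ has a solution. It satisfies all the atoms. □

Lemmas 2 and 3 establish (ii), and with it Theorem 1. □

The class NP $\cap$ co-NP is closed under polynomial-time Turing reductions. After clearing denominators, the constants in Lemma 2 are polynomial in $n$, $m$, and the largest input number. This gives

**Corollary 1.** *Under the nearest rule, the break-even problem for mill pricing lies in* NP $\cap$ co-NP *and is solvable in pseudopolynomial time.*

By Lemma 2, the bound of [13] makes this problem quasipolynomial, and the bound announced in [17] makes it polynomial. By Lemma 3, every polynomial algorithm for it is also one for mean-payoff games.

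Adding the same number $K\ge\max\{1,\max_{i,j} c_{ij}\}$ to all budgets and expenses changes no response and puts the expenses in $[K,2K]$. Placing any two facilities, and any two customers, at distance $K$ then gives a metric. Hence we have

**Corollary 2.** *The hardness claims of Theorem 1 remain valid for metric transportation expenses.*

The proof of Lemma 3 rests on the fact that twins cannot be separated. Under the free rule they can, and the games are no longer needed.

**Theorem 2.** *Under the free rule, the break-even problem for mill pricing is solvable in strongly polynomial time. If the answer is positive, the algorithm returns a solution in which every facility has both the highest price and the lowest sales that it has in any break-even solution.*

**Proof.** The next lemma is a form of the classical theory of maximal equilibrium prices [6, 15]; we prove the form that we need. Prices in it may be negative.

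**Lemma 4.** *Let $s$ be a positive integer vector with $\sum_is_i\le m$. In strongly polynomial time one can find prices $p^*$ and a response $x^*$ to them with sales exactly $s$, such that $q\le p^*$ for all prices $q$ admitting a response with sales at least $s$.*

**Proof.** Let $x^*$ be an integral optimum of the transportation problem

$$\sum_{i,j}a_{ij}x_{ij}\to\max,\qquad \sum_jx_{ij}=s_i,\qquad\sum_ix_{ij}\le1,\qquad x\ge0.$$

By complementary slackness, $x^*$ is a response to the optimal dual multipliers of the equality constraints. The prices to which $x^*$ is a response are described by

$$p_i\le a_{ij},\quad p_i-p_k\le a_{ij}-a_{kj}\quad(x^*_{ij}=1,\ k\in I),\qquad p_i\ge a_{ij}\quad(j\text{ unserved},\ i\in I).$$

This system of difference constraints is solvable, and it is bounded above because all $s_i\ge1$. It therefore has a greatest solution $p^*$, which is found by shortest paths.

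Let $x$ be a response to $q$ with sales at least $s$. Suppose that $\delta=\max_i(q_i-p_i^*)>0$, and let $U$ be the set of facilities attaining this maximum. If $x_{ij}=1$ with $i\in U$, then

$$a_{ij}-p_i^*=a_{ij}-q_i+\delta>0,\qquad a_{ij}-p^*_i\ge a_{kj}-q_k+\delta>a_{kj}-p_k^*\quad(k\notin U).$$

So at the prices $p^*$ this customer strictly prefers buying in $U$ to every other option, and $x^*$ assigns him to $U$. There are at least $\sum_{i\in U}s_i$ such customers, while $x^*$ assigns exactly this many to $U$. Thus every customer that $x^*$ assigns to $U$ has this strict preference.

It follows that $x^*$ remains a response when all prices in $U$ are raised by the same small amount. This contradicts the maximality of $p^*$. □

Now start with $s=(1,\dots,1)$. If $\sum_is_i>m$, answer "no." Otherwise compute $p^*$ and $x^*$. If $s_ip_i^*\ge f_i$ for all $i$, return this pair; its prices are positive and it breaks even. If not, increase by one some $s_i$ with $s_ip_i^*<f_i$ and repeat. Lemma 4 is applied at most $m$ times.

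Every break-even solution $(q,x)$ has sales at least $s$ throughout. This is true initially. If it is true in some round, then $q\le p^*$. For the chosen $i$ we get $s_iq_i\le s_ip_i^*<f_i$, so the sales of $i$ in $x$ exceed $s_i$. Hence the answer "no" is correct, and a returned solution has the stated extremal properties. □

## 3. COMPUTATIONAL COMPLEXITY OF THE TOTAL PROFIT

Once $Y$ is fixed, LUP and LDP are polynomially solvable (see [14]). Both can therefore be solved exactly in time $2^n\,\mathrm{poly}(L)$. For LMP the pricing problem remains NP-hard after $Y$ is fixed [14]. Theorem 2 shows that it suffices to guess, along with $Y$, a rough profit for each facility.

We use the following observation. *Closing some facilities does not decrease the profit of any other facility*, for a suitable response. Indeed, the customers of the remaining facilities still make optimal choices, and the displaced customers can only add revenue.

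**Theorem 3.** *For every rational $\varepsilon\in(0,1)$, a solution of* LMP *with profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $(14/\varepsilon)^n\,\mathrm{poly}(L+\log(1/\varepsilon))$.*

**Proof.** Let $W$ be the best profit with at most one open facility. It is found by trying the prices $a_{ij}$, and $W\le\mathrm{OPT}\le nW$ by [14, Lemma 2]. If $W=0$, open nothing. Otherwise, one of the numbers $G=2^hW$ with $0\le h\le\log_2n$ satisfies $G\le\mathrm{OPT}<2G$. We try all of them.

Put $\ell=\lceil1/\varepsilon\rceil$ and $\lambda=G/(n\ell)$. For every nonnegative integer vector $\tau$ with $\sum_i\tau_i\le2n\ell$, apply Theorem 2 to the facilities with $\tau_i>0$ and the costs $f_i+\lambda\tau_i$. Return the most profitable solution found. The number of vectors is

$$\binom{2n\ell+n}{n}\le\big(e(2\ell+1)\big)^n\le(14/\varepsilon)^n.$$

Take an optimal solution. By the observation, each of its open facilities has $\pi_i\ge0$. Put $\tau_i=\lfloor\pi_i/\lambda\rfloor$ for the open facilities and $\tau_i=0$ for the others. For the correct $G$ we have $\sum_i\tau_i\le\mathrm{OPT}/\lambda<2n\ell$, so this vector is tried.

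Closing the facilities with $\tau_i=0$ shows that its break-even problem has a solution. The solution returned for it has total profit at least

$$\lambda\sum_i\tau_i\ge\mathrm{OPT}-n\lambda=\mathrm{OPT}-G/\ell\ge(1-\varepsilon)\mathrm{OPT}.$$

Passing to the nearest rule does not lower the total profit. □

Halldórsson's partitioning method [9] now improves the ratio $n$ of [14].

**Corollary 3.** LUP, LMP, *and* LDP *can be approximated in polynomial time within the ratio $2\lceil n/\log_2L\rceil$.*

**Proof.** Split $I$ into at most $\lceil n/\log_2L\rceil$ blocks of at most $\lceil\log_2L\rceil$ sites. By the observation, some block alone can earn at least $\mathrm{OPT}/\lceil n/\log_2L\rceil$. Solve each block exactly for LUP and LDP, and by Theorem 3 with $\varepsilon=1/2$ for LMP. □

Finally, we show that the exponent in Theorem 3 has the right order. Under the Exponential Time Hypothesis (ETH), there is no algorithm that decides in time $F(n)N^{o(n)}$, with $F$ computable, whether an $N$-vertex graph has a clique of size $n$ [5].

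**Theorem 4.** *Under* ETH, *there is no algorithm that, given $\varepsilon$ and an instance of* LMP, *finds a solution with profit at least $(1-\varepsilon)\mathrm{OPT}$ in time $F(n)(L/\varepsilon)^{o(n)}$ with $F$ computable. In particular, there is no exact algorithm with running time $F(n)L^{o(n)}$. This holds even if all $f_i=0$ and the data are written in unary.*

**Proof.** Take a graph on $\{1,\dots,N\}$, a clique size $n\le N$, and an integer $T$ with $n\le T\le nN$. We construct an instance with $n$ sites that detects an $n$-clique whose vertices sum to $T$.

For $u,v\in\{0,\dots,N\}$, put $g(u,v)=1$ if $u,v\ge1$ and $uv$ is not an edge, and $g(u,v)=0$ otherwise. In particular, $g(u,u)=1$ for $u\ge 1$. Put $Z=n(2N+1)$ and

$$h(u,v)=2uv+g(u,v),\qquad V(u)=Zu+2Tu-u^2-(n-1)h(u,N).$$

For $1\le u,v\le N$ the numbers

$$\mu(u,v)=h(u,v)-h(u-1,v)-h(u,v-1)+h(u-1,v-1)$$

lie in $\{0,\dots,4\}$. Their sum over $u'\le u$, $v'\le v$ is $h(u,v)$. Also $V(0)=0$ and

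$$V(u)-V(u-1)\ge Z-(2N-1)-(n-1)(2N+1)>0.$$

With $H$ to be chosen, create the following *ordinary* customers, where $u,v\in\{1,\dots,N\}$:

- for all $i<k$ and $u,v$, a group of $\mu(u,v)$ customers with value $H-u$ for $i$ and $H-v$ for $k$;
- for all $i$ and $u$, a group of $V(u)-V(u-1)$ customers with value $H-u$ for $i$.

Their number $m_0$ does not depend on $H$. Put $H=2N(m_0+1)$. For each $i$, add $ZH$ *captive* customers with value $H-1$ for $i$. All unspecified values are zero. Set $b_j=H$, $c_{ij}=H-a_{ij}$, and $f_i=0$. The unary size of the instance is $N^{O(1)}$.

For $\xi\in\{1,\dots,N\}^n$, let $\nu(\xi)$ be the number of ordinary customers who can afford some facility at the prices $p_i=H-\xi_i$. By inclusion and exclusion, and since $h$ is symmetric,

$$\nu(\xi)=\sum_iV(\xi_i)+\sum_{i<k}\big(h(\xi_i,N)+h(N,\xi_k)-h(\xi_i,\xi_k)\big)=Z\sum_i\xi_i+T^2-E(\xi),$$

where

$$E(\xi)=\Big(\sum_i\xi_i-T\Big)^2+\sum_{i<k}g(\xi_i,\xi_k).$$

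The nonnegative integer $E(\xi)$ vanishes exactly when $\xi_1,\dots,\xi_n$ form an $n$-clique with sum $T$. With $C=nZH^2+HT^2$ we obtain

$$\sum_iZH(H-\xi_i)+H\nu(\xi)=C-HE(\xi).\tag{1}$$

Suppose that $E(\xi)=0$ for some $\xi$, and use the prices $H-\xi_i$. The captive customers pay the first sum in (1), and each of the $\nu(\xi)$ ordinary buyers pays at least $H-N$. Hence $\mathrm{OPT}\ge C-Nm_0>C-H/2$.

Suppose now that $E(\xi)\ge1$ for all $\xi$, and take any solution. If some facility is closed or has a price above $H-1$, its captive customers pay nothing. The profit is then at most $(n-1)ZH^2+Hm_0\le C-H$.

Otherwise, put $\xi_i=\min\{N,\lfloor H-p_i\rfloor\}\ge1$. A captive customer of $i$ pays at most $H-\xi_i$. An ordinary customer who pays a positive price at $i$ has value $H-u\ge p_i$ there, for some $u\le N$. Then $u\le\xi_i$, so he is counted in $\nu(\xi)$, and he pays at most $H$. By (1), the profit is again at most $C-H$.

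Take $\varepsilon=H/(4C)$, so that $1/\varepsilon\le N^{O(1)}$. In the first case $(1-\varepsilon)\mathrm{OPT}>C-3H/4$, so a $(1-\varepsilon)$-approximation distinguishes the two cases. Running the supposed algorithm for every $T$ would decide the clique problem in time $F(n)N^{o(n)}$, contrary to ETH. □

## CONCLUSION

The three pricing strategies lie in the same approximation class for the total profit, but behave differently when each facility must pay for itself. Under the nearest rule, breaking even is polynomial for uniform pricing, equivalent to mean-payoff games for mill pricing, and strongly NP-complete for discriminatory pricing. Under the free rule, the mill pricing case is strongly polynomial. It leads to an approximation scheme for LMP whose exponent is optimal up to a constant factor under ETH.

We do not know whether the ratio in Corollary 3 can be improved to $o(n/\log n)$ for LMP when $L$ is polynomial in $n$, or whether Lemma 3 holds for Euclidean distances in the plane.
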